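# Interval exchanges as optimal yaw patterns in models of wide regular wind farms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computed yaw controls of regular wind farms tend to give all turbines of a row the same angle, which has been attributed to the grid layout. We ask which patterns along a row are optimal in a wide farm, assuming steady wake superposition and a cubic power law. For two rows and any number of yaw angles, we answer this under explicit monotonicity and decay conditions on the wake. A best arrangement with prescribed angle frequencies is generated by the symmetric interval exchange that has these frequencies as lengths. For almost all costs of yawing, the optimum repeats a perfectly clustering word. Every such word whose length does not exceed the width of the upstream section is the unique optimum for an open set of costs. For any number of rows, we prove that identical angles are suboptimal in a mirror-symmetric farm whenever the steered wakes reach other columns asymmetrically. For Gaussian wakes of yaw-independent width and large lateral spacing, we also determine when a nondegenerate switch between two column settings opens into a devil's staircase.

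**Keywords.** Wind farm, yaw-based control, interval exchange, ergodic optimization.

## 1 Introduction

A yawed turbine gives up some power in order to steer its wake away from the turbines behind it. Choosing discrete yaw angles that maximize the output of the farm, less weighted loads, is the *wind farm yaw problem* (WFYP) of Bestehorn et al. (2024). They solve it on grids by covering the farm with translates of an *upstream section*, the set of turbines that can influence a given one. Their method is designed for farms that grow orthogonally to the wind.

In their Sect. 4.3, they report that the optimal angles within a row usually agree away from the borders. They name the grid as the probable cause and suggest exploiting such structure. However, a translation-invariant problem need not have a constant solution. This leads to our question: *which sequences of yaw angles along a row can be optimal in a wide regular farm?*

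Constant rows face the following competition. Power is a convex function of the superposed wakes, so it can pay to direct two wakes at one turbine and spare its neighbor. We show that, for two rows and suitably decaying wakes, this effect determines the arrangement of the angles.

### 1.1 Related work

Discrete yaw optimization has also been approached by dynamic programming along single lines of turbines, see Dar et al. (2017), and by a greedy choice between two angles, see Stanley et al. (2022). In a wind tunnel study of a $3\times3$ farm, Micheletto et al. (2025) found no further gain from tuning the columns separately. We know of no theorem describing optimal angles along a row.

For two symbols, it is classical that convex repulsive interactions are optimized by codings of circle rotations, see Hubbard (1978), Pokrovsky and Uimin (1978) and, for multimodular objectives, Hajek (1985). The optimal density forms a devil's staircase, see Bak and Bruinsma (1982) and Aubry (1983). Our two-angle results are of this type.

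Our exchange of tails follows the crossing argument of Aubry–Mather theory. Lopes et al. (2011) use a similar twist condition on shift spaces to obtain a graph property of maximizing measures. The closest work for larger alphabets is De Luca et al. (2021). They relate a necessary condition for maximizing semi-regular continuants to symmetric interval exchanges. In their finite problem, from four letters on, the maximizer is in general neither unique nor independent of the letter values. The links between interval exchanges, the order condition and perfectly clustering words are known, see Ferenczi and Zamboni (2012, 2025).

Periodic optima are typical in various infinite-dimensional spaces of objectives, see Contreras (2016) and Bochi and Zhang (2016). Those results do not apply to a given finite-dimensional family such as ours. We borrow the ideas of approximation by short periodic orbits from Bressaud and Quas (2007), of a Borel–Cantelli argument from Bochi and Zhang (2016), and of corners at rational frequencies from Mather (1990).

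### 1.2 Contributions and limitations

For two-row farms satisfying Assumption 2.1, Theorem 3.2 identifies a best pattern for every vector of angle frequencies. It also shows that deviations within an upstream section incur a linear loss. Theorem 3.3 describes the optimum when the frequencies are free, including the optimal configurations of finite farms. To our knowledge, these results are new for more than two symbols, also as statements on lattice models. Proposition 4.1 and Theorem 4.2 treat two situations in farms of arbitrary depth.

#### 1.2.1 Assumptions

The turbines are identical and operate below rated power. A wake depends only on the yaw angle of the turbine that causes it, and the same holds for a turbine's load. Wakes are superposed linearly or by the sum of squares of Katic et al. (1987). Where we use Gaussian wakes, their width does not depend on the yaw angle, as in Shapiro et al. (2018).

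#### 1.2.2 Size of the effect

Our results concern exact optima. Identical angles lose almost $2\%$ in Example 2.2, but very little when wakes barely reach a second column, see Remark 3.5. Weak lateral coupling can therefore explain the observations above, whereas the grid alone cannot.

### 1.3 Paper outline

Section 2 introduces the model. Section 3 treats two rows, Sect. 4 treats deeper farms, and Sect. 5 concludes. The longer proofs are in Appendix A.

## 2 The yaw problem for wide farms

### 2.1 Notation and basic formulation

An $n\times h$ farm has $n$ columns and $h\ge2$ rows, numbered in the wind direction. The turbine in row $r<h$ and column $j$ has a yaw angle $\gamma_{r,j}$ from a finite set $\Gamma$. The last row is fixed at $0^\circ$. We maximize

$$f=\sum_{r,j}\Big(\pi(\gamma_{r,j})\,\varphi(s_{r,j})-\omega\,\chi(\gamma_{r,j})\Big),\qquad s_{r,j}=\sum_{r'<r}\sum_i g^{r'r}_{j-i}(\gamma_{r',i}). \tag{1}$$

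Here, $\pi>0$ is the power factor due to yawing, with $\pi(0)=1$, and $\chi$ is a load with weight $\omega$. The number $g^{r'r}_m(\gamma)\ge0$ is the $\kappa$-th power of the relative speed deficit caused $m$ columns to the right, where $\kappa\in\{1,2\}$. The relative power is

$$\varphi(s)=(1-s^{1/\kappa})^3 .$$

We assume that $g^{r'r}_m$ decays exponentially in $|m|$ and that $\sum_{r',m}\max_\gamma g^{r'r}_m(\gamma)<1$ for every $r$. The second derivative $\varphi''(s)$ equals $6(1-s)$ or $\frac34(1-s)s^{-3/2}$, so $\varphi$ is strictly convex on $[0,1)$.

A *setting* lists the angles of one column, so a farm configuration is a word $x$ of $n$ settings. A *pattern* is a shift-invariant probability measure $\nu$ on two-sided sequences of settings. We write $\nu[u]$ for the frequency of a word $u$. The pattern $\nu_x$ is the periodic sequence $x^\infty=\cdots xxx\cdots$ with a uniformly random phase. It is *row-uniform* if $x$ consists of a single setting.

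Let $F(\nu)$ be the expected contribution of one column to Eq. (1) in the infinitely wide farm. A pattern is *optimal* if it maximizes $F$. Since $\varphi$ is Hölder continuous and the wakes decay exponentially, the borders contribute a bounded amount:

$$f(x)=nF(\nu_x)+O(1)\quad\text{uniformly in }n\text{ and }x. \tag{2}$$

Drawing $n$ consecutive columns from an optimal pattern likewise gives $\max f=n\max F+O(1)$. Hence, every weak limit of patterns $\nu_x$, with $x$ optimal and $n\to\infty$, is optimal.

### 2.2 Two-row farms

For $h=2$, we number the admissible angles by the *letters* $1,\dots,q$, where $q\geq2$, and write $g_m(a)$ for the wake terms. Let $\lambda(\nu)=(\nu[1],\dots,\nu[q])$. Up to a constant, the objective is

$$F_p(\nu)=p\cdot\lambda(\nu)+\int\psi\,\mathrm d\nu,\qquad \psi(x)=\varphi\Big(\sum_m g_m(x_{-m})\Big). \tag{3}$$

The entry $p_a$ is the power less the weighted load of a first-row turbine with angle $a$. We allow any $p\in\mathbb R^q$.

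The terms $g_m$ vanish outside a set $W\supseteq\{0,1\}$, which is either a finite interval of integers or $\mathbb Z$. Thus, $k=|W|$ is the width of the upstream section, and $k=\infty$ means that wakes are not truncated. Put

$$\underline v_m=\min_a|g_m(a+1)-g_m(a)|,\qquad v_m=|g_m(q)-g_m(1)|,\qquad v=\sum_m v_m .$$

The variation beyond offset $m$ is measured by $R_m=\sum_{i\ge1}i\,v_{m+i}$ for $m\ge1$ and by $R_m=\sum_{i\ge1}i\,v_{m-i}$ for $m\le0$. Finally, let $K=\sup\varphi''/\inf\varphi''$, taken between $s_{\min}=\sum_m\min_a g_m(a)$ and $s_{\max}=\sum_m\max_a g_m(a)$.

**Assumption 2.1.**

1. For $m\in W$, the function $g_m$ is strictly increasing if $m\ge1$ and strictly decreasing if $m\le0$.
2. For all $m$, we have $4KvR_m\le\underline v_m\min\{\underline v_0,\underline v_1\}$, where $\infty\cdot0=0$.

The first condition says that a larger letter moves the wake from the turbines on its left to those on its right. The second says that the wake decays quickly from column to column. It holds automatically if $k=2$.

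**Example 2.2** (Top-hat wakes). Consider staggered rows with lateral spacing $3D$, where $D$ is the rotor diameter. Let a wake have width $2.5D$ and deficit $10\%$, and let yawing shift it by $\pm D/4$ at a power loss of $3\%$. We take $\kappa=2$ and weight squared deficits by the covered fraction of the rotor width. Then

$$g_0=(0.005,\,0.0025,\,0),\qquad g_1=(0,\,0.0025,\,0.005),\qquad p=(0.97,\,1,\,0.97).$$

The best row-uniform pattern yields $1+\varphi(0.005)\approx1.8025$. The pattern $\nu_{13}$ yields $0.97+(1+0.729)/2=1.8345$, which is $1.8\%$ more.

**Example 2.3** (Untruncated Gaussian wakes). In the same layout, take $\kappa=2$, the seven angles $\gamma_a=5^\circ(a-4)$, wake centers $y_a=\frac32+\frac{a-4}{12}$ in units of $D$, and

$$g_m(a)=B\cos^4(\gamma_a)\,e^{-\beta(3m-y_a)^2},\qquad 0<B\le0.1,\quad\beta\ge1 .$$

This covers all wakes of this form with standard deviation at most $D$. To check Assumption 2.1, it suffices by symmetry to consider $m\ge1$. We have $g_m(a+1)/g_m(a)\ge0.92\,e^{5/24}>1.13$, which is the first condition. Moreover,

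$$\underline v_m\ge0.1Be^{-\beta(3m-5/4)^2},\qquad R_m\le1.1Be^{-\beta(3m+5/4)^2},$$

$$v\le s_{\max}\le2.2Be^{-25\beta/16},\qquad s_{\min}\ge1.74Be^{-49\beta/16}.$$

Thus, $K\le2e^{9\beta/4}$. The ratio of the left to the right side of the second condition is at most $1936\,e^{-45\beta/4}<1$.

## 3 Optimal patterns for two rows

### 3.1 Interval exchanges

Given a probability vector $\lambda\in\mathbb R^q$, cut $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_q$ of lengths $\lambda_1,\dots,\lambda_q$. The *symmetric interval exchange* reassembles them in reverse order:

$$T_\lambda(t)=t-\sum_{b<a}\lambda_b+\sum_{b>a}\lambda_b\qquad\text{for }t\in I_a .$$

Choose $t$ uniformly at random and give column $i$ the letter $a$ for which $T_\lambda^i(t)\in I_a$. This defines a pattern $\mu_\lambda$ with frequencies $\lambda$.

**Definition 3.1.** Two words $awb$ and $a'wb'$, with a common and possibly empty middle part $w$, *conflict* if $a<a'$ and $b<b'$. An *exchange word* is a word $z$ that is not a power of a shorter word and such that $z^\infty$ contains no two conflicting words.

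The absence of conflicts is the symmetric order condition, and exchange words are known as perfectly clustering words. By Lemma A.2, an exchange word $z$ satisfies $\nu_z=\mu_\lambda$ for its frequency vector $\lambda$. Its letter counts therefore determine it up to cyclic shifts. For example, the counts $(1,0,1)$, $(2,1,1)$ and $(4,2,3)$ give $13$, $1213$ and $122131313$.

### 3.2 Prescribed frequencies

We compare patterns by $d_l(\nu,\nu')=\sum_{|u|=l}|\nu[u]-\nu'[u]|$.

**Theorem 3.2.** *Let $h=2$ and let Assumption 2.1 hold. For every finite $l\le k$, there is $c_l>0$ such that every pattern $\nu$, with $\lambda=\lambda(\nu)$, satisfies*

$$F_p(\mu_\lambda)-F_p(\nu)\ge c_l\,d_l(\nu,\mu_\lambda). \tag{4}$$

*In particular, $\mu_\lambda$ is best among the patterns with frequencies $\lambda$, and it is the only best one if $k=\infty$. Every $\mu_\lambda$ is optimal for some $p$.*

The wake shape thus affects how often each angle should be used, but the same rule arranges the angles for all admissible wakes.

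### 3.3 Free frequencies

For an exchange word $z$, let $P_z$ be the interior of the convex set of those $p$ for which $\nu_z$ is optimal.

**Theorem 3.3.** *Let $h=2$ and let Assumption 2.1 hold.*

*(a) If $k<\infty$, then for every $p$ some exchange word of length at most $(q-1)(k-1)+1$ gives an optimal pattern. If $k=\infty$, the best exchange word of length at most $N$ is within $O(2^{-N/(2q)})$ of the optimum, uniformly in $p$.*

*(b) The sets $P_z$ cover $\mathbb R^q$ up to a Lebesgue null set.*

*(c) If $p\in P_z$, then $\nu_z$ is the only optimal pattern. Moreover, from every optimal configuration of the $n\times2$ farm one can delete a number of letters, bounded independently of $n$, such that each remaining block occurs in $z^\infty$.*

*(d) The set $P_z$ is nonempty for every exchange word with $|z|\le k$.*

For untruncated wakes, the patterns that stay optimal under all small changes of $p$ are therefore exactly those of the exchange words.

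There are at most $\binom{N+q}{q}$ exchange words of length at most $N$, up to cyclic shifts. For fixed $q$ and finite $k$, part (a) thus solves the infinitely wide problem for all $p$ from $O(k^{q+1})$ evaluations of a section. A full table has $q^k$ entries. This saving matters only for wide sections.

We call a continuous monotone function onto $[0,1]$ a *complete devil's staircase* if it takes each rational value on a nondegenerate interval and is rational almost everywhere.

**Corollary 3.4.** *Let $h=q=2$ and let Assumption 2.1 hold. If $k=\infty$, the optimal pattern is unique for every $p$, and its frequency of the letter $2$ is a complete devil's staircase in $p_2-p_1$. If $k<\infty$, the frequencies that are optimal on a nondegenerate interval are exactly the fractions in $[0,1]$ with denominator at most $k$.*

**Remark 3.5** (Loss of row-uniform control). Let $E=(\sup\varphi'')\sum_{m<m'}v_mv_{m'}$, with the supremum taken as for $K$. Changing the letters of $1^\infty$ one at a time shows that $\psi$ is within $E$ of a sum of functions of single letters. The mean of such a sum is linear in $\lambda$. Hence, the best row-uniform pattern loses at most $2E$ per column.

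## 4 Farms of arbitrary depth

### 4.1 Mirror-symmetric farms

Call a farm *mirror-symmetric* if $\Gamma=-\Gamma$, the functions $\pi$ and $\chi$ are even, and $g^{r'r}_m(-\gamma)=g^{r'r}_{-m}(\gamma)$. This describes a symmetric wake model on a grid aligned with the wind.

**Proposition 4.1.** *In a mirror-symmetric farm, consider the row-uniform pattern with angles $\gamma_1,\dots,\gamma_h$. If $\sum_{r'<r}g_m^{r'r}(\gamma_{r'})\ne\sum_{r'<r}g_{-m}^{r'r}(\gamma_{r'})$ for some $r$ and $m$, this pattern is not optimal.*

*Proof.* Independently for each column, reverse the signs of all its angles with probability $1/2$. This preserves $\pi$, $\chi$ and the mean of every $s_{r,j}$. For the row $r$ in the hypothesis, $s_{r,j}$ is a sum of independent terms, at least one of which is not constant. Jensen's inequality gives a strict improvement. □

For untruncated Gaussian wakes, the hypothesis holds whenever some angle is nonzero: take the row directly behind the first yawed one. It fails if truncation confines each wake to its own column.

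### 4.2 Switching between two column settings

Now let the wind be orthogonal to the rows, let $L$ be the lateral spacing, and let

$$g^{r'r}_m(\gamma)=B_{r'r}(\gamma)\exp\!\big(-\beta_{r'r}(mL-y_{r'r}(\gamma))^2\big). \tag{5}$$

Here, $B_{r'r}>0$, the wake center $y_{r'r}$ increases strictly with $\gamma$, and $\beta_{r'r}>0$ decreases strictly with the distance between the rows. None of these depends on $L$. An *isolated column* retains only the terms with $m=0$.

Suppose that, at a load weight $\omega_0$, exactly two settings $z^1,z^2$ are optimal for an isolated column, and that their total loads differ. Let $r_0$ be the first row in which they differ, with $z^1_{r_0}<z^2_{r_0}$. For $a=1,2$, let $y_a=y_{r_0h}(z^a_{r_0})$, and let $s_a$ be the value of $s$ at the last turbine of the isolated column with setting $z^a$. Put

$$\zeta=(s_2-s_1)(y_1+y_2).$$

**Theorem 4.2.** *In this situation, there is a compact interval $\Omega$ with $\omega_0$ in its interior such that the following holds for all sufficiently large $L$.*

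*(a) If $\zeta<0$, the optimal pattern is unique for every $\omega\in\Omega$. It arranges $z^1$ and $z^2$ by an exchange of two intervals, and the frequency of $z^2$ is a complete devil's staircase on $\Omega$.*

*(b) If $\zeta>0$, every optimal pattern for $\omega\in\Omega$ is a mixture of the two row-uniform patterns given by $z^1$ and $z^2$.*

For example, take an aligned grid with nonnegative angles and amplitudes $B_{r'r}$ that do not increase with $\gamma$. If $z^1$ is the unyawed setting, then $0=y_1<y_2$ and $s_2<s_1$. At any depth, such a switch from steering to greedy control therefore falls under case (a). It passes through optimal patterns of every period and through aperiodic ones.

## 5 Concluding remarks

A regular grid does not force identical angles within a row. For two rows under Assumption 2.1, one may optimize over the $q$ angle frequencies and obtain the arrangement from an interval exchange. For deeper farms, we have treated mirror symmetry and two-way switches at large spacing, without quantifying that spacing. A classification for strongly coupled deep farms remains open, as does the case of untruncated wakes whose width depends on the yaw angle.

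*Code and data availability.* No code or simulation data were used.

## Appendix A: Proofs

### A1 Exchanging tails

In Sects. A1 and A2, $F_p$ is as in Eq. (3) for an arbitrary function $\psi$ on $\{1,\dots,q\}^{\mathbb Z}$ with two properties. The first is decay:

**(D)** We have $|\psi(x)-\psi(x')|\le C\sum_{i:\,x_i\ne x_i'}2^{-|i|}$. If $k<\infty$, then $\psi$ depends on only $k$ consecutive coordinates.

Write $\Phi(\nu)=\int\psi\,\mathrm d\nu$ and $V(\lambda)=\max\{\Phi(\nu):\lambda(\nu)=\lambda\}$. The maximum exists by weak compactness.

Pad a finite word $u$ with the letter $1$ on both sides to obtain a sequence $\bar u$. With the shift $S$, define

$$G(u)=\sum_{j\in\mathbb Z}\big(\psi(S^j\bar u)-\psi(1^\infty)\big).$$

By (D), uniformly in nonempty words $u,u'$,

$$G(u)=|u|\big(\Phi(\nu_u)-\psi(1^\infty)\big)+O(1),\qquad G(uu')=G(u)+G(u')+O(1). \tag{A1}$$

Call a pair $(awb,a'wb')$ *improvable* if there is $c>0$ such that, for all words $u,u',y,y'$,

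$$G(u\,awb'\,y')+G(u'\,a'wb\,y)-G(u\,awb\,y)-G(u'\,a'wb'\,y')\ge c. \tag{A2}$$

The second property concerns this exchange of tails:

**(E)** Every pair of conflicting words of length at most $k$ is improvable.

We verify (D) and (E) for wind farms in Sects. A3 and A4.

**Lemma A.1.** *If words $awb$ and $a'wb'$ of length $l$ satisfy Eq. (A2), then every pattern $\nu$ satisfies*

$$V(\lambda(\nu))-\Phi(\nu)\ge\frac{c}{2l}\min\{\nu[awb],\nu[a'wb']\}.$$

*Proof.* Let $\eta$ be the minimum, and assume $\eta>0$. Periodic patterns are weakly dense among all patterns, see Parthasarathy (1961). We may therefore choose words $x$ with $\nu_x\to\nu$ and lengths $n\to\infty$.

In one copy of $x$, mark $M=(\eta/l-o(1))n$ disjoint occurrences of $awb$. These exist within one residue class of starting positions modulo $l$. In a second copy, mark $M$ disjoint occurrences of $a'wb'$.

Exchange the tails of the two words at their first marks as in Eq. (A2), then at their second marks, and so on. At each step, the next two marks are intact and lie in different words. Each step gains at least $c$.

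The concatenation $x'$ of the final words has the letter counts of $xx$, and $G(x')\ge2G(x)+cM-O(1)$. By Eq. (A1), any limit point $\nu'$ of the patterns $\nu_{x'}$ satisfies $\Phi(\nu')\ge\Phi(\nu)+c\eta/(2l)$. It has the same letter frequencies as $\nu$. □

Let $\eta_l(\nu)$ be the largest value of $\min\{\nu[u],\nu[u']\}$ over conflicting words $u,u'$ of length at most $l$, with $\eta_1=0$.

**Lemma A.2.** *We have $\eta_l(\mu_\lambda)=0$ for all $l$. There are constants $C_l$ such that, for all $\nu$ and $\lambda$,*

$$d_l(\nu,\mu_\lambda)\le C_l\big(\|\lambda(\nu)-\lambda\|_1+\eta_l(\nu)\big).$$

*Proof.* Let the codings of $t$ and $t'$ begin with $awb$ and $a'wb'$, where $a<a'$. Then $T_\lambda t>T_\lambda t'$. This order persists while both points visit the same intervals, so $b\ge b'$. This proves the first claim.

The second claim is trivial for $l=1$. For $l\geq2$, fix $w$ of length $l-2$ and thresholds $a_0,b_0\in\{0,\dots,q\}$. Put

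$$X=\sum_{a\le a_0,\ b\le b_0}\nu[awb],\qquad Y=\sum_{a>a_0,\ b>b_0}\nu[awb].$$

Then

$$X-Y=\sum_{a\le a_0}\nu[aw]-\sum_{b>b_0}\nu[wb],\qquad X=\max\{X-Y,0\}+\min\{X,Y\}.$$

Every word counted in $X$ conflicts with every word counted in $Y$. Hence, $\min\{X,Y\}\le q^2\eta_l(\nu)$, and this minimum vanishes for $\mu_\lambda$. The values of $X$ for $\nu$ and $\mu_\lambda$ therefore differ by at most $2d_{l-1}(\nu,\mu_\lambda)+q^2\eta_l(\nu)$. Each $\nu[awb]$ is an alternating sum of four such values, so the claim follows by induction. □

### A2 Optimal patterns under (D) and (E)

*Proof of Theorem 3.2.* There are finitely many conflicting pairs of length at most $l$. By (E) and Lemma A.1, for each finite $l\le k$ there is $c_l'>0$ with

$$V(\lambda(\nu))-\Phi(\nu)\ge c'_l\,\eta_l(\nu). \tag{A3}$$

For $\lambda=\lambda(\nu)$, Lemma A.2 gives $V(\lambda)-\Phi(\nu)\ge c_l\,d_l(\nu,\mu_\lambda)$. A pattern attaining $V(\lambda)$ thus agrees with $\mu_\lambda$ on all words of length at most $k$. It follows that $\Phi(\mu_\lambda)=V(\lambda)$, which proves Eq. (4).

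Mixing patterns shows that $V$ is concave. It is also Lipschitz. Indeed, we can turn frequencies $\lambda$ into $\lambda'$ by relabeling letters independently, changing a share $\|\lambda-\lambda'\|_1/2$ of them. By (D), this changes $\Phi$ by $O(\|\lambda-\lambda'\|_1)$.

Hence, $V$ extends to a finite concave function $\tilde V$ on $\mathbb R^q$. If $-p$ is a supergradient of $\tilde V$ at $\lambda$, then $\mu_\lambda$ is optimal for $p$. □

*Proof of Theorem 3.3.* For $l\ge2$, we regard a word of length $l$ as an arc from its prefix to its suffix of length $l-1$. The frequencies of a pattern form a circulation in this graph. They are therefore a convex combination of the length-$l$ frequencies of periodic patterns belonging to simple cycles.

*(a)* Let $\mu_\lambda$ be optimal. The points whose codings begin with a given word of length $i$ form an interval on which $T_\lambda^i$ is a translation. The images of these intervals are disjoint, and there are at most $q-1$ break points. Passing from $i$ to $i+1$ thus adds at most $q-1$ intervals.

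Consequently, the circulation of $\mu_\lambda$ uses at most $N_l=(q-1)(l-1)+1$ vertices. By (D), $\psi$ is within $O(2^{-l/2})$ of a function of $l$ consecutive coordinates. Some simple cycle therefore gives a word $y$ with $|y|\le N_l$ and

$$F_p(\nu_y)\ge F_p(\mu_\lambda)-O(2^{-l/2}).$$

There is no error if $l=k$.

Let $\lambda'=\lambda(\nu_y)$. By Theorem 3.2, $\mu_{\lambda'}$ is at least as good as $\nu_y$. The map $T_{\lambda'}$ permutes $|y|$ cells of equal length by translations. Thus, $\mu_{\lambda'}$ is a mixture of periodic patterns of period at most $|y|$, which contain no conflicts by Lemma A.2. One of them is at least as good as the mixture.

For finite $k$, choose $l=k$. For $k=\infty$ and $N\ge q$, choose $l=\lfloor(N-1)/(q-1)\rfloor+1\ge N/q$.

*(b)* Boundaries of convex sets are null, and there are countably many words. It suffices to show that some exchange word is optimal for almost every $p$. For finite $k$, this follows from (a).

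For $k=\infty$, let $\varepsilon_N$ be the error bound in (a). Distinct patterns of exchange words of length at most $N+1$ have distinct frequency vectors by Lemma A.2. These differ by at least $(N+1)^{-2}$ in some coordinate. There are polynomially many such pairs.

Within a fixed cube, the set of $p$ for which some pair has objective values within $\varepsilon_N$ therefore has measure at most $N^{O(1)}\varepsilon_N$. These measures are summable. By the Borel–Cantelli lemma, almost every $p$ belongs to only finitely many of the sets.

Fix such a $p$ and let $z_N$ be a best exchange word of length at most $N$. The values of $z_N$ and $z_{N+1}$ differ by at most $\varepsilon_N$. Hence, $\nu_{z_N}$ is eventually constant, and it is optimal by (a).

*(c)* Let $p\in P_z$. Since $\nu_z$ is optimal in a neighborhood of $p$, the loss $F_p(\nu_z)-F_p(\nu)$ is at least a fixed positive multiple of $\|\lambda(\nu)-\lambda(\nu_z)\|_1$. It is also at least $V(\lambda(\nu))-\Phi(\nu)$. By Eq. (A3) and Lemma A.2, for every finite $l\le k$ there is $c>0$ with

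$$F_p(\nu_z)-F_p(\nu)\ge c\,d_l(\nu,\nu_z). \tag{A4}$$

We can choose $l$ so that the length-$l$ words of $z^\infty$ form a single simple cycle. If $k=\infty$, take $l=|z|+1$, since the cyclic shifts of $z$ are distinct. If $k<\infty$, take $l=k$ and decompose the circulation of $\nu_z$ into simple cycles. Each of them is optimal, so by Eq. (A4) each has the same length-$k$ frequencies as $\nu_z$.

A word of length at least $l$ whose length-$l$ windows all lie on this cycle occurs in $z^\infty$. Equation (A4) now gives uniqueness.

Finally, let $x$ be optimal for width $n$. Comparing it with a prefix of $zzz\cdots$ and using Eqs. (2) and (A4) gives $d_l(\nu_x,\nu_z)=O(1/n)$. Only boundedly many cyclic windows of $x$ can thus lie off the cycle. Delete their letters.

*(d)* Put $\lambda=\lambda(\nu_z)$ and $N=|z|$. Let $Q$ be the convex set of $p$ for which $\nu_z$ is optimal. It contains the negatives of all supergradients of $\tilde V$ at $\lambda$.

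Suppose that $Q$ has empty interior. Then $p\cdot\delta$ is constant on $Q$ for some $\delta\ne0$. The set $Q$ is preserved by adding a constant to all entries of $p$, and by lowering $p_a$ for a letter $a$ absent from $z$. Hence, $\sum_a\delta_a=0$, and $\delta_a=0$ for absent letters. Thus, $\lambda\pm t\delta$ are probability vectors for small $t>0$.

All supergradients have the same scalar product with $\delta$, so

$$V(\lambda)-\tfrac12\big(V(\lambda+t\delta)+V(\lambda-t\delta)\big)=o(t). \tag{A5}$$

On the other hand, $\nu=\frac12(\mu_{\lambda+t\delta}+\mu_{\lambda-t\delta})$ has frequencies $\lambda$. Every length-$N$ word of $z^\infty$ has exactly the letter frequencies $\lambda$. Both $\mu_{\lambda\pm t\delta}$ must therefore put mass at least $t\|\delta\|_1/2$ on other words of length $N$.

It follows that $d_N(\nu,\nu_z)\ge t\|\delta\|_1/2$. Since $N\le k$, Theorem 3.2 bounds the left side of Eq. (A5) from below by $c_Nt\|\delta\|_1/2$. This is a contradiction. □

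*Proof of Corollary 3.4.* For $q=2$, the map $T_\lambda$ is the rotation by $\lambda_2$. For each reduced fraction $\lambda_2$ with denominator $N$, it yields one exchange word, of length $N$. The claim for finite $k$ follows from Theorem 3.3(a), (c) and (d).

Let $k=\infty$. Every $\mu_\lambda$ is ergodic, being either a single periodic orbit or the coding of an irrational rotation. A proper mixture of two distinct optimal patterns would be optimal and hence equal some $\mu_\lambda$, contradicting ergodicity. The optimum is therefore unique.

The optimal frequency is then the derivative of the differentiable convex function $p_2\mapsto\max F_p$, so it is continuous and nondecreasing. Theorem 3.3(b) and (d) give the remaining claims. □

### A3 Two-row farms satisfy (D) and (E)

The following lemma completes the proofs of the results in Sect. 3.

**Lemma A.3.** *Assumption 2.1 implies (D) and (E).*

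*Proof.* Since $K\ge1$ and $v\ge\underline v_0$, we have $R_m\le\underline v_m/4$. Thus, $v_m$ decreases by a factor of at least four at each step away from $\{0,1\}$. If $k=\infty$, then $K<\infty$, so $\varphi$ is Lipschitz on the relevant range and (D) follows. For finite $k$, (D) is immediate.

For (E), let $x,x'$ be the padded words $u\,awb\,y$ and $u'\,a'wb'\,y'$, where $a<a'$ and $b<b'$. Place $a,a'$ at position $0$ and $b,b'$ at position $n$. Here, $n=|w|+1\le k-1$. Put

$$A_j=\sum_{i\le0}\big(g_{j-i}(x_i')-g_{j-i}(x_i)\big),\qquad A'_j=\sum_{i\ge n}\big(g_{j-i}(x_i')-g_{j-i}(x_i)\big).$$

Let $s$ be the wake sum at downstream turbine $j$ under $x$. This turbine contributes

$$\varphi(s+A_j)+\varphi(s+A'_j)-\varphi(s)-\varphi(s+A_j+A'_j)=-\theta_jA_jA'_j$$

to Eq. (A2), where $\theta\le\theta_j\le K\theta$ and $\theta=\inf\varphi''>0$.

For $1\le j\le n$, monotonicity gives $A_j\ge\underline v_j-R_j\ge\frac34\underline v_j$, and likewise $A'_j\le-\frac34\underline v_{j-n}$. These turbines gain at least $\frac9{16}\theta Z$ in total, where

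$$Z=\sum_{j=1}^n\underline v_j\,\underline v_{j-n}.$$

For the other turbines, we use $|A_j|,|A'_j|\le v$ together with

$$\sum_{j\le0}|A'_j|\le R_{1-n},\qquad\sum_{j>n}|A_j|\le R_n .$$

Their total loss is at most

$$K\theta v\,(R_{1-n}+R_n)\le\tfrac{\theta}{4}\big(\underline v_1\underline v_{1-n}+\underline v_n\underline v_0\big)\le\tfrac{\theta}{2}Z .$$

The net gain is therefore at least $\theta Z/16$. Finally, $Z>0$, because $j=\min\{n,\max W\}$ satisfies $j,j-n\in W$. □

### A4 Proof of Theorem 4.2

All asymptotic statements refer to $L\to\infty$. They are uniform in configurations, offsets and distances.

*Reduction to two settings.* Choose $\Omega$ so small that, for an isolated column, every other setting is worse than both $z^1$ and $z^2$ by some $\delta>0$ throughout $\Omega$. For $r\ge2$ and large $L$, the sums $s_{r,j}$ lie in a fixed compact subset of $(0,1)$. There, $\varphi'$ is bounded and $\varphi''$ lies between positive constants.

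The wake terms with $m\ne0$ sum to $o(1)$. If other settings have frequency $\varepsilon$ in a pattern, replacing them by $z^1$ thus gains at least $(\delta-o(1))\varepsilon$. Optimal patterns therefore use only $z^1$ and $z^2$, which we call the letters $1$ and $2$.

The same replacement argument shows that only one letter is used near each endpoint of $\Omega$, and that the two endpoints use different letters. Let $\psi$ be the power of one column, and let $p$ collect the load terms. Then (D) holds with $k=\infty$, and $p_2-p_1$ is a nonconstant affine function of $\omega$.

*Effect of one column.* Let $\alpha^r_m$ be the change of $s_{r,i+m}$ when column $i$ switches from $1$ to $2$. Put $\alpha_m=\alpha_m^h$, $e_m=|\alpha_m|$ and $\beta=\beta_{r_0h}$. Then $\alpha_0=s_2-s_1$.

Among the terms that change, the one from row $r_0$ to row $h$ is strictly the widest. With $B_a=B_{r_0h}(z^a_{r_0})$, Eq. (5) therefore gives, for $m\ge1$,

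$$\alpha_m=(1+o(1))B_2e^{-\beta(mL-y_2)^2},\qquad\alpha_{-m}=-(1+o(1))B_1e^{-\beta(mL+y_1)^2}. \tag{A6}$$

It also gives $|\alpha^r_m|=o(e_m)$ for $r<h$ and $m\ne0$. Define

$$t_1=e_1+e_{-1},\qquad t_n=\sum_{0<j<n}e_je_{j-n}\quad(n\ge2).$$

By Eq. (A6), $e_{m+1}=o(e_m)$ and $e_{-m-1}=o(e_{-m})$ for $m\geq1$. Comparing terms, and using $e_{\pm1}=o(1)$ for $n=1$, yields $t_{n+1}=o(t_n)$.

*Interaction of two columns.* Let $J_n=G_{22}-G_{21}-G_{12}+G_{11}$, where the subscripts are the letters at positions $0$ and $n$, and all other letters are fixed arbitrarily.

If $r=h$ or $j\notin\{0,n\}$, the power factor of turbine $(r,j)$ does not change. Its contribution to $J_n$ is then $\theta\alpha_j^r\alpha^r_{j-n}$, with $\theta$ between positive constants. For $r<h$, the turbines with $j=0$ and $j=n$ contribute $O(|\alpha^r_{-n}|)$ and $O(|\alpha^r_n|)$. Summing gives

$$J_n=\sum_{j=0}^n\theta_j\alpha_j\alpha_{j-n}+o(t_n+e_n+e_{-n}),$$

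again with all $\theta_j$ between positive constants.

For $n\ge2$, Eq. (A6) shows that

$$\log\frac{e_{\pm n}}{e_1e_{1-n}}=-\beta L^2(2n-2)+O(nL).$$

Hence, $e_{\pm n}=o(t_n)$. The terms with $0<j<n$ are negative, so $-J_n$ lies between positive constant multiples of $t_n$.

For $n=1$, we have $\log(e_1/e_{-1})=2\beta L(y_1+y_2)+O(1)$. If $\zeta\ne0$, one of the terms $\alpha_0\alpha_1$ and $\alpha_0\alpha_{-1}$ dominates. Thus, $J_1$ has the sign of $\zeta$, and $|J_1|$ lies between positive constant multiples of $t_1$.

*Exchanging tails.* In Eq. (A2), place the letters $a,b$ at positions $0,n$. Change the left and right tails one letter at a time. The gain becomes a finite sum of signed interactions between positions $i\le0$ and $i'\ge n$. At most $d+1$ such pairs have distance $n+d$. Since $t_{n+1}=o(t_n)$ uniformly, the gain is

$$-(a'-a)(b'-b)J_n+o(t_n).$$

If $\zeta<0$, this proves (E) for all sufficiently large $L$. The proof of Corollary 3.4 uses only (D) and (E), so it gives part (a).

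If $\zeta>0$, the pair $(12,21)$ is improvable. By Lemma A.1, an optimal pattern has $\min\{\nu[12],\nu[21]\}=0$. These two frequencies are equal by shift invariance, so both vanish. This gives part (b). □
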